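# Recursive Direction–Magnitude Decomposition for Matrix Sensing: Rank Doubling and a Sharp Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive direction–magnitude decomposition (DMD) fits one rank-one term to the residual, freezes it, and repeats. Its known guarantee covers fully observed matrices with geometrically separated eigenvalues. We study it for $n$ noiseless Gaussian measurements of an $m\times m$ matrix of rank $r_A$. Up to logarithmic factors, it reaches relative error $\varepsilon$ from
$$n= m\,r_A\,4^{\sqrt{\log_2(1/\varepsilon)}}$$
measurements, with no knowledge of the rank and no assumption on the spectrum. For well-conditioned targets this sample size is also necessary, however long the method runs, if directions are computed from rotation-invariant mini-batches. These may omit a vanishing fraction of the data. The training loss then tends to zero while the recovery error stops at an explicit floor. For the full-batch method we prove a matching lower bound for every fixed number of rounds.

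**Keywords.** matrix sensing, direction–magnitude decomposition, deflation, matching pursuit, sample complexity

## 1. Introduction

Matrix sensing asks for a symmetric matrix $A\in\mathbb S^m$ of rank $r_A\ll m$, given linear measurements $y=\mathcal M(A)\in\mathbb R^n$. When $r_A$ is unknown, the simplest strategy is to learn one rank at a time:
$$\hat A_0=0,\qquad \hat A_t=\hat A_{t-1}+\theta_tx_tx_t^\top . \tag{1}$$
The unit direction $x_t$ and the magnitude $\theta_t$ are fitted to the current residual and never revised.

Wei, Zhang, Li and He [1] derive this scheme from saddle-to-saddle dynamics and call it recursive DMD. They prove convergence when $A$ is fully observed and $\sigma_i(A)\ge2\sigma_{i+1}(A)$, and they report linear convergence in sensing experiments. This leaves the statistical question open: does (1) recover $A$, and from how many measurements?

The answer comes from a branching mechanism. Suppose an eigenvector $u$ is estimated by $x\approx u+w$, with $w\perp u$ small. Then $uu^\top-xx^\top\approx-(uw^\top+wu^\top)$, which has rank two. Removing one eigenvalue therefore creates two smaller ones. A sweep through an error of rank $k$ should shrink it by about $\sqrt{mk/n}$ and double its rank. Progress should end after $b=\log_2\frac n{mr_A}$ sweeps, at relative error
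$$\prod_{i<b}2^{(i-b)/2}\approx 2^{-b^2/4}.$$
We prove this law, including the constant $1/4$. The contributions are as follows; see also Table 1.

- **Recovery.** The error falls at least this fast, uniformly over all targets of rank $r_A$, and no stopping rule is needed (Theorem 3).
- **A sharp floor.** With mini-batch directions, a matching lower bound holds at all times (Theorem 4). This determines the sample complexity up to logarithmic factors (Corollary 5).
- **Rank doubling with the full batch.** For every fixed number of rounds, we determine the full-batch error up to constants (Theorem 6).
- **A remedy.** Periodic rank truncation restores exact linear convergence (Corollary 7).

**Table 1.** Gaussian measurements for relative error $\varepsilon$. A tilde hides powers of $\log(n/m)$.

| Rank-one method | Measurements |
|---|---|
| Recursive DMD [1] | full observation, separated spectrum |
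| Scheme (1), elementary descent bound | $mr_A\,\varepsilon^{-O(1)}$ |
| Refitting the whole magnitude matrix [8, 9] | $O(mr_A\log(1/\varepsilon))$ |
| Scheme (1), Theorem 3 | $\tilde O\big(mr_A4^{\sqrt{\log_2(1/\varepsilon)}}\big)$ |
| Scheme (1) with mini-batches, well-conditioned $A$, Theorem 4 | $\tilde\Theta\big(mr_A4^{\sqrt{\log_2(1/\varepsilon)}}\big)$ |

**Notational conventions.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The product of the nonzero singular values of $B$ is $\operatorname{pdet}B$, and $\kappa=\sigma_1(A)/\sigma_{r_A}(A)$. We write $\log$ for $\log_2$, and $\log_+=\max(\log,0)$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

## 2. Related work

**Deflation and greedy approximation.** Scheme (1) is matching pursuit [3] over rank-one matrices, also known as proper generalized decomposition [11]. For general dictionaries its worst-case rate is a small power of $t$ [4, 5]. For sparse regression, [6] obtains polynomial rates under sparse eigenvalue conditions. The perturbation analyses of deflation in [1, 10] require eigengaps and lose a constant factor per round. Orthogonal rank-one matrix pursuit [7] and the methods of [8, 9] refit earlier terms. We know of no published matching bounds on the recovery error of (1).

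**Matrix sensing.** Convex programming recovers $A$ from $O(mr_A)$ measurements [12]. Spectrally initialized gradient methods attain the same dependence on $m$ and $r_A$ when the rank is known [13, 14]. Gradient descent on a joint direction–magnitude parameterization is analyzed in [2]. These methods keep revising the whole estimate. Our results measure the cost of not doing so.

**Techniques.** The upper bound uses a device of Jones [17] for bounding increments of a greedy path, dyadic chaining in the style of Rademacher and Menshov, and a case of Rotfel'd's inequality. The lower bound combines Gaussian conditioning [18] with a determinant recursion.

## 3. Recursive DMD for matrix sensing

**3.1. Model.** Let $[\mathcal M(B)]_i=\langle M_i,B\rangle$. The $M_i$ are independent symmetric Gaussian matrices with $\langle M_i,B\rangle\sim N(0,\|B\|_F^2/n)$ for all $B\in\mathbb S^m$. This is the ensemble used in [1]. The target need not be positive semidefinite. Write
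$$R_t=A-\hat A_t,\qquad z_t=\mathcal M(R_t)=y-\mathcal M(\hat A_t),\qquad e_t=\|z_t\|,\qquad G_t=\mathcal M^*(z_t).$$
Let $\delta_k$ be the least $\delta$ such that $\big|\|\mathcal M(B)\|^2-\|B\|_F^2\big|\le\delta\|B\|_F^2$ whenever $\operatorname{rank}B\le k$. The error law is stated in terms of
$$\alpha=\frac nm,\qquad b=\log\frac{\alpha}{r_A},\qquad j(t)=\min\Big\{b,\ \log\Big(1+\frac t{r_A}\Big)\Big\},\qquad \Lambda(t)=\frac{j(t)\,(2b-j(t))}4 .$$
In particular, $\Lambda(t)=b^2/4$ for all $t\ge\alpha$.

**3.2. Algorithm.** Let $p\in[0,1)$, with $pn$ an integer.

> **Algorithm 1.** Set $\hat A_0=0$. For $t=1,2,\dots$:
> 1. Draw an independent, uniformly random orthogonal projection $\Pi_t$ of rank $(1-p)n$ in $\mathbb R^n$.
> 2. Let $x_t$ be a unit eigenvector of $\mathcal M^*(\Pi_tz_{t-1})$ for an eigenvalue of largest modulus, with ties broken by a fixed rule.
> 3. Set $\theta_t=x_t^\top G_{t-1}x_t$ and update by (1).

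The case $p=0$ is the full-batch method. For $p>0$, each direction is computed from $(1-p)n$ measurements, taken in a random orthonormal basis of $\mathbb R^n$. These are again noiseless independent Gaussian measurements of $A$. This is a rotation-invariant form of the subsampling used in stochastic gradient boosting [16].

The upper bounds do not need exact eigenvectors. Call round $t$ of (1) **$\gamma$-accurate** if
$$|\theta_t|\ge\tfrac12\|G_{t-1}\|\qquad\text{and}\qquad\|G_{t-1}x_t-\theta_tx_t\|\le\gamma|\theta_t| .$$

**Lemma 1.**

(i) Let $m\ge3$, $\gamma\in(0,1/8]$ and $q\in(0,1)$. The rank-1 DMD iteration of [1], applied to $\pm G_{t-1}$ from a random start, gives a $\gamma$-accurate round with probability at least $1-q$. It uses $O(\gamma^{-1}\log\frac m{\gamma q})$ matrix–vector products.

(ii) If $\delta_2\le1/8$, a minimizer of $\|z_{t-1}-\theta\mathcal M(xx^\top)\|$ gives a $\delta_2$-accurate round.

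The sensing experiments of [1] include an extra term $\mathcal M^*\mathcal M(xx^\top)x$ in the direction gradient. It has no effect in the factorization problem and does not shrink with the residual, so we omit it.

## 4. Recovery without spectral assumptions

The first step is deterministic. Slightly more than $k$ rounds remove most of any error of rank $k$.

**Lemma 2.** Let $\operatorname{rank}R_0\le k$, $\nu\in(0,1]$ and $T=\lfloor(1+\nu)k\rfloor$. Suppose that $\delta_{4k}\le1/8$ and that rounds $1,\dots,T$ are $\gamma$-accurate, with $\gamma\le1/8$. Then
$$e_T\le C\nu^{-3/2}\big(\delta_{4k}\log^{3/2}(2k)+\gamma\big)\,e_0 .$$

Put $\gamma_s=\min\{1/8,\ C_0\sqrt{(r_A+s)/\alpha}\}$, with $C_0\ge1$ from Lemma 8.

**Theorem 3.** Let $Cmr_A\le n\le m^2/8$. With probability at least $1-Ce^{-cm}$ over $\mathcal M$, the following holds for every $A$ of rank at most $r_A$ and every $t$. If each round $s\le t$ is $\gamma_s$-accurate, then
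$$\|A-\hat A_t\|_F\le2^{-\Lambda(t)+Cb\log\log\alpha}\,\|A\|_F .$$

**Proof sketch.** The algorithm deflates $R_t$ plus a perturbation that changes in every round. Chaining over time splits this perturbation into a part of small spectral norm and jumps of small total rank. A truncated nuclear norm then counts the rounds with large magnitude, without reference to eigengaps. Iterating Lemma 2 gives the bound until the rank is of order $\alpha$. After that, the loss decays fast enough that the iterates barely move.

**Remark (cost).** Theorem 3 covers the full-batch method. The tolerance $\min\{1/8,\sqrt{s/\alpha}\}$ is admissible and does not involve $r_A$. By Lemma 1, the first $\alpha$ rounds then take $O(\alpha\log m)$ matrix–vector products in total, independently of $\kappa$.

## 5. The error floor

**5.1. A matching lower bound at all times.** The following is the main result.

**Theorem 4.** Fix $A$ of rank $r_A\ge1$ and put $L=\log(\kappa\alpha)$. Suppose that
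$$Cmr_A\le n\le cm^2/L\qquad\text{and}\qquad 1/\alpha\le p\le c .$$
With probability at least $1-Ce^{-cm}$, Algorithm 1 converges to a matrix that fits all measurements exactly, and simultaneously for all $t\ge0$,
$$-Cb\log L\ \le\ \log\frac{\|A\|_F}{\|A-\hat A_t\|_F}-\Lambda(t)\ \le\ C\,(b+\log L)\log\frac{\kappa L}p .$$

For example, fix $r_A$ and $\kappa$, and let $\alpha\to\infty$ with $p=\alpha^{-o(1)}$. The best relative error along the trajectory and the limiting one are then both
$$2^{-(1/4+o(1))\log^2(n/m)}.$$

**Proof sketch.** Let $d_t$ be the distance from $x_t$ to the span of $\operatorname{range}A$ and the earlier directions. Round $t$ multiplies the $\operatorname{pdet}$ of the error by exactly $|\theta_t|d_t^2$, and sampling error bounds $d_t$ from below. On the other hand, $i$ further rounds can remove at most $i$ singular values. So the same determinant is bounded above by the errors in the next $\operatorname{rank}R_t$ rounds. Comparing the two bounds gives a doubling recursion for the geometric mean of the residuals. Eventually the determinant certifies an error larger than all future movement.

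**Corollary 5.** Let $\varepsilon\in(0,1)$ and $N_\varepsilon=mr_A4^{\sqrt{\log(1/\varepsilon)}}$.

(i) In Theorem 3, if $n\ge N_\varepsilon(\log\alpha)^C$, then the relative error is at most $\varepsilon$ for all $t\ge\alpha$.

(ii) In Theorem 4, if some iterate has relative error at most $\varepsilon$, then $n\ge N_\varepsilon\,(p/(\kappa L))^C$.

**5.2. The full batch.** Rank doubling also occurs without mini-batches.

**Theorem 6.** Fix $A$ of rank $r_A\ge1$ and a round $t\ge0$. Let $p=0$ and $j=\lfloor\log(1+t/r_A)\rfloor$. There is $K=K(r_A,\kappa,t)$ such that, if $n\ge Km$, then with probability at least $1-Ke^{-cm}$,
$$K^{-1}(m/n)^{j/2}\le\frac{\|A-\hat A_t\|_F}{\|A\|_F}\le K\,(m/n)^{j/2}.$$

Thus the error gains a factor $\sqrt{m/n}$ exactly at rounds $r_A,3r_A,7r_A,\dots$

**5.3. Removing the floor.** Pruning, as in ADMiRA [15], stops the growth of the rank.

**Corollary 7.** Let $r\ge r_A$ and $n\ge Cmr\log^3(2r)$. Run $c$-accurate rounds, and after every $4r$ rounds replace the estimate by a best rank-$r$ approximation. With probability at least $1-Ce^{-cm}$, each such cycle at least halves the Frobenius error.

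## 6. Conclusion

Freezing rank-one terms gives accurate recovery with nearly linear dependence on the rank and no dependence on the condition number. The price is a factor $4^{\sqrt{\log(1/\varepsilon)}}$ in the sample size, which is necessary for the mini-batch method. For $p=0$, the upper bound holds at all times, but our lower bound covers only a fixed number of rounds. A full-batch floor at infinite time remains open, as does the extension to matrix completion.

# Appendix

Throughout, $\mathcal E=\mathcal M^*\mathcal M-\mathrm{Id}$, and
$$V_t=\operatorname{range}A+\operatorname{span}(x_1,\dots,x_t),\qquad d_t=\operatorname{dist}(x_t,V_{t-1}).$$
Polarization gives $|\langle\mathcal E(B),B'\rangle|\le\delta_{k+k'}\|B\|_F\|B'\|_F$ when $B$ and $B'$ have ranks at most $k$ and $k'$. Hence
$$\sum_{i\le k'}\sigma_i(\mathcal E(B))^2\le\delta_{k+k'}^2\|B\|_F^2\qquad(\operatorname{rank}B\le k). \tag{2}$$

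## A. Deferred proofs

### A.1. Proof of Lemma 1

Write $G=G_{t-1}$ and $\lambda=\|G\|$. The case $G=0$ is trivial.

(i) Choose the sign of $G$ so that $\lambda$ is an eigenvalue, with unit eigenvector $u$. A uniform unit vector $g$ has $|\langle u,g\rangle|\ge q/\sqrt m$ with probability at least $1-q$. On this event, $\|G^Ng\|^{1/N}\in[\lambda/2,\lambda]$ for $N\ge\log(\sqrt m/q)$. We can therefore choose a stepsize $\eta$ with $\eta\lambda\in[1/8,1/4]$.

Start the iteration $x\mapsto x+\eta(I-xx^\top)Gx$, followed by normalization, at $g$. Before normalization, it multiplies the coefficient for eigenvalue $\lambda_i$ by $1+\eta(\lambda_i-x^\top Gx)\in[1/2,3/2]$. If $\lambda_i\le(1-\gamma/4)\lambda$, the ratio of this coefficient to that of $u$ shrinks by a factor at most $1-\gamma/48$ per step. After $N=O(\gamma^{-1}\log\frac m{\gamma q})$ steps,
$$\|Gx-\lambda x\|\le\gamma\lambda/4+2\lambda\sqrt m\,q^{-1}e^{-\gamma N/48}\le\gamma\lambda/2 .$$
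So $\theta=x^\top Gx\ge\lambda/2$ and $\|Gx-\theta x\|\le\gamma|\theta|$. Run both signs, and among the outputs passing this last test keep the one with larger $|\theta|$.

(ii) Stationarity gives $Gx-\theta x=\theta\,\mathcal E(xx^\top)x$, which has norm at most $\delta_2|\theta|$. Optimality gives
$$|\theta|\,\|\mathcal M(xx^\top)\|=\max_{\|w\|=1}\frac{|w^\top Gw|}{\|\mathcal M(ww^\top)\|},$$
so $|\theta|\ge\lambda/(1+\delta_1)$. ∎

### A.2. Proof of Lemma 2

Assume $e_0>0$, and fix any $\delta\in[\delta_{4k},1/8]$ with $\delta>0$. Append a round $N=T+1$ that uses an exact leading eigenpair of $G_T$. Then $(1+\nu)k<N\le3k$, and $\operatorname{rank}R_t\le3k$ for $t\le T$. Lemma 9(i) gives $\sum_{t\le N}\theta_t^2\le2e_0^2$.

*Step 1: chaining.* Bisect $\{0,\dots,T\}$ as evenly as possible, and repeat until only singletons remain. This gives a tree of intervals with $H\le C\log(2k)$ levels. For each interval $I$, let $t(I)$ minimize $\|G_t\|$ over $I$. Put $D_I=R_{t(I)}$ at the root. Otherwise put $D_I=R_{t(I)}-R_{t(I')}$, where $I'$ is the parent of $I$. Then $R_t=\sum_{I\ni t}D_I$.

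For $I$ other than the root, let $S=\sum_{s\in I'}\theta_{s+1}^2$. We have
$$\|D_I\|_*\le\sqrt{|I'|S},\qquad\|G_{t(I')}\|\le\|G_{t(I)}\|\le2\min_{s\in I}|\theta_{s+1}|\le2\sqrt{S/|I|}.$$
Since $|I'|\le3|I|$,
$$\|\mathcal M(D_I)\|^2=\langle G_{t(I)}-G_{t(I')},D_I\rangle\le7S .$$
Summing level by level and using $\delta_{4k}\le1/8$ gives $\sum_I\|D_I\|_F^2\le CHe_0^2$.

*Step 2: splitting the perturbation.* Let $\beta=C'H^{3/2}\delta e_0/\sqrt{\nu k}$. Let $E_I$ be the part of the spectral decomposition of $\mathcal E(D_I)$ with eigenvalues of modulus above $\beta/H$. By (2),
$$\min\{\operatorname{rank}E_I,k\}\le H^2\delta^2\|D_I\|_F^2/\beta^2 .$$
For large $C'$ the right sides sum to at most $\nu k/4<k$. Hence $\sum_I\operatorname{rank}E_I\le\nu k/4$.

Set $B_t=R_t+\sum_{I\ni t}E_I$. Since $G_t=R_t+\sum_{I\ni t}\mathcal E(D_I)$, we have $\|B_t-G_t\|\le\beta$. Therefore $\|B_{t-1}x_t-\theta_tx_t\|\le\beta+\gamma|\theta_t|$.

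*Step 3: counting.* Let $\tau=C''(\beta+\gamma e_0/\sqrt k)/\nu$, and suppose that $|\theta_t|\ge\tau$ for all $t\le N$. We track the potential $\Phi$ of Lemma 10 from $R_0$, through $B_0,\dots,B_T$, to $B_T-\theta_Nx_Nx_N^\top$.

Initially $\Phi(R_0)\le k$. Each $E_I$ is added once and removed at most once, and each time $\Phi$ rises by at most $\operatorname{rank}E_I$. There are also $N$ deflations. Lemma 10 gives, for large $C''$,
$$0\le k+\frac{\nu k}2-N+\frac4\tau\big(N\beta+\gamma\sqrt{2N}\,e_0\big)\le(1+\nu)k-N<0,$$
a contradiction.

So $\|G_t\|\le2\tau$ for some $t\le T$. Then $e_t^2=\langle G_t,R_t\rangle\le2\tau\sqrt{3k}\,\|R_t\|_F\le C\tau\sqrt k\,e_t$. Thus $e_T\le e_t\le C\tau\sqrt k$. Taking the infimum over $\delta$ proves the lemma. ∎

### A.3. Proof of Theorem 3

Work on the event of Lemma 8. Take $\nu=1/b$, $k_0=r_A$ and $k_{i+1}=k_i+\lfloor(1+\nu)k_i\rfloor$. For $i\le b$ we have $k_i\le(2+\nu)^ir_A\le2^{i+1}r_A$. At round $k_i-r_A$ the error has rank at most $k_i$.

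Let $J=\max\{0,\lfloor j(t)-C'\rfloor\}$ with $C'$ large, and let $T=k_J-r_A$. Then $T\le t$, and $4k_i\le c_1\alpha$ for $i<J$. By Lemma 2, the rounds from $k_i-r_A$ to $k_{i+1}-r_A$ multiply the residual norm by at most $C(\log\alpha)^3\,2^{(i-b)/2}$. Moreover,
$$\tfrac12\sum_{i<J}(b-i)\ge\tfrac14J(2b-J)\ge\Lambda(t)-Cb .$$
Hence $e_T\le2^{-\Lambda(t)+Cb\log\log\alpha}e_0$. Finally, $e_0\le2\|A\|_F$, and Lemma 9(ii) gives $\|R_t\|_F\le\|R_T\|_F+Ce_T\le Ce_T$. ∎

### A.4. Proof of Theorem 4

Work on the events of Lemmas 8, 12 and 13, and scale $A$ so that $e_0=1$. Then $\|A\|_F\in[1/2,2]$. Lemma 13(ii) gives convergence to an interpolant. Together with Lemma 13(i) and Theorem 3, it also gives the left inequality. With Lemma 9(ii), it gives
$$\|R_t-R_T\|_F\le Ce_T+2^{-m^3}\qquad(T\le e^m,\ t\ge T). \tag{3}$$
It remains to bound the error from below.

Put $\Xi=\log(\kappa L/p)\le2L$ and $k_{\max}=\lceil C_3\alpha L\rceil$, where $C_3$ is fixed in Step 4. By the hypotheses on $n$, we may assume that $L$ is large and that $k_{\max}\le c_2m$. Lemmas 12 and 13 give
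$$|\theta_s|\,d_s\ge c\sqrt{p/\alpha}\;e_{s-1}\qquad(r_A+s\le k_{\max}). \tag{4}$$

We index time by the rank of the error. For integers $i\ge0$ and $k\ge1$, define
$$f(i)=-\log e_{\max(i-r_A,0)},\qquad F(k)=\frac1k\sum_{i=0}^{k-1}f(i).$$
Both are nonnegative and nondecreasing, and $F(r_A)=0$. The value $+\infty$ is allowed.

Suppose $r_A\le k\le k_{\max}$ and $f(k-1)<\infty$. By (4) and Lemma 11, $R_{k-r_A}$ has rank exactly $k$. By induction and Lemma 8(i), $f(k)$ is therefore finite for all $k\le c_1\alpha$. Define $P(k)$ by
$$2^{-P(k)}=\sqrt k\,(\operatorname{pdet}R_{k-r_A})^{1/k}\le\|R_{k-r_A}\|_F , \tag{5}$$
where the inequality is AM–GM.

*Step 1: the past makes the determinant large.* We claim that, for such $k$,
$$P(k)\le F(k)+\log_+(\alpha/k)+C\Xi+\tfrac12\log(1+f(k-1)). \tag{6}$$
We have $\sigma_{r_A}(A)\ge1/(2\kappa\sqrt{r_A})$, which settles $k=r_A$. Now let $T=k-r_A\ge1$. By Lemma 9(i),
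$$\theta_s^2/e_{s-1}^2\le\min\{2,\ 3\log(e_{s-1}/e_s)\}.$$
These ratios therefore sum to at most $3(1+f(k-1))$ over $s\le T$. By AM–GM,
$$\sum_{s\le T}\log\frac{|\theta_s|}{e_{s-1}}\le\frac T2\log\frac{3(1+f(k-1))}T .$$
By (4), $|\theta_s|d_s^2\ge c\,(p/\alpha)\,e_{s-1}^2/|\theta_s|$. Also $\prod_{s\le T}e_{s-1}=2^{-kF(k)}$. Lemma 11 now gives
$$-\log\operatorname{pdet}R_T\le r_A\log(2\kappa\sqrt k)+T\log\frac{C\alpha}p+kF(k)+\frac T2\log\frac{3(1+f(k-1))}T .$$
Subtract $\frac k2\log k$, use $\frac T2\log(k/T)\le k$, and divide by $k$. This proves (6).

*Step 2: the future makes the determinant small.* Let $r_A\le k\le c_1\alpha/2$ and $T=k-r_A$. Put $h=\lceil k/L^2\rceil$ and $k'=2k-h+1$, so that $(2-L^{-2})k\le k'\le2k$.

For $h\le i\le k$, the difference $R_T-R_{T+i-h}$ has rank at most $i-h$. Weyl's inequality and Lemma 8(i) give
$$\sigma_i(R_T)\le\sigma_h(R_{T+i-h})\le2h^{-1/2}\,2^{-f(k+i-h)}.$$
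For $i<h$ we use $\sigma_i(R_T)\le2$. Since $\log k\le L$, we have $\frac{k-h+1}2\log h\ge\frac k2\log k-Ck\log L$. Multiplying the bounds on the singular values gives
$$kP(k)\ge\sum_{i=k}^{k'-1}f(i)-Ck\log L=k'F(k')-kF(k)-Ck\log L . \tag{7}$$

*Step 3: the doubling recursion.* We have $\frac12\log(1+f(k-1))\le\log L+f(k)/L^2$. Monotonicity gives $kf(k)\le2(k'-k)f(k)\le2k'F(k')$. Combining these with (6) and (7),
$$F(k')\le(1+CL^{-2})\Big[F(k)+\tfrac12\log(\alpha/k)+C\Xi\Big]. \tag{8}$$

Let $k_0=r_A$, $k_{i+1}=k_i'$ and $J_*=\lfloor b+\log(c_1/2)\rfloor\ge0$. For $i\le b$ we have $2^{i-1}r_A\le k_i\le2^ir_A$. So (8) applies to $k_i$ for $i\le J_*$, with $\log(\alpha/k_i)\le b-i+1$. Iterating and using $b\le L$,
$$F(k_J)\le\tfrac14J(2b-J)+Cb\,\Xi\qquad(0\le J\le J_*+1). \tag{9}$$
In particular, $f(k_J)\le4F(k_{J+1})\le CL^2$ for $J\le J_*$.

*Step 4: all later times.* Fix $t$ and put $k=r_A+t$. Set
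$$J=\min\{J_*,\lfloor\log(k/r_A)\rfloor\},\qquad K=k_J\le k,\qquad\Delta=\log(\alpha/K)+C_2\Xi,$$
with $C_2$ a large constant. Let $k^*$ be the first index $i\ge K$ with $f(i)\ge F(i)+2\Delta$.

By Lemma 9(ii), $f$ increases by at least $c/\alpha$ at each step from $r_A$ to $k_{\max}$. Hence $f(i)-F(i)\ge ci/\alpha$ for $2r_A\le i\le k_{\max}$, as long as $F(i)$ is finite. Since $\Delta\le(1+2C_2)L$, a large enough $C_3$ ensures $k^*\le k_{\max}$.

For $K\le i<k^*$ we have $F(i+1)-F(i)=\frac{f(i)-F(i)}{i+1}\le\frac{2\Delta}{i+1}$. Therefore
$$F(i)\le F(K)+2\Delta\ln(i/K)\qquad(K\le i\le k^*). \tag{10}$$
Together with (9) and the bound on $f(K)$, this shows that $F(i)$ and $f(i-1)$ are $O(L^2)$ on this range. For large $L$ we thus have $1+f(i-1)\le L^3$. For large $C_2$, (5) and (6) now give
$$\|R_{i-r_A}\|_F\ge2^{-F(i)-\Delta}\qquad(K\le i\le k^*).$$

If $k\le k^*$, apply this with $i=k$. If $k>k^*$, apply it with $i=k^*$. In that case (3) bounds all later movement by
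$$C\,2^{-F(k^*)-2\Delta}+2^{-m^3}\le\tfrac12\,2^{-F(k^*)-\Delta},$$
because $\Delta$ is large and $F(k^*)+\Delta=O(L^2)=O(m^2)$. In both cases, with $i=\min\{k,k^*\}$, (10) gives
$$-\log\|R_t\|_F\le1+F(K)+\Delta\big(1+2\ln(i/K)\big).$$

Since $J\le j(t)\le b$, (9) gives $F(K)\le\Lambda(t)+Cb\,\Xi$. If $J<J_*$, then $i/K\le4$ and $\Delta\le b+C_2\Xi$. If $J=J_*$, then $K\ge c\alpha$, so $i/K\le CL$ and $\Delta\le C\Xi$. Either way,
$$-\log\|R_t\|_F\le\Lambda(t)+C(b+\log L)\,\Xi .\qquad∎$$

### A.5. Proof of Corollary 5

(i) Let $C'$ be the constant in the exponent of Theorem 3. If $b\ge2\sqrt{\log(1/\varepsilon)}+4C'\log\log\alpha$, then $\frac b4(b-4C'\log\log\alpha)\ge\log(1/\varepsilon)$.

(ii) Since $\log L\le\Xi$, Theorem 4 gives $\log(1/\varepsilon)\le(b/2+C\Xi)^2$. Hence $b\ge2\sqrt{\log(1/\varepsilon)}-2C\Xi$. ∎

### A.6. Proof of Theorem 6

Work on the events of Lemma 8(i) and Lemma 12. Scale so that $\|A\|=1$, and put $\rho=\alpha^{-1/2}$. Implied constants may depend on $r_A$, $\kappa$ and $t$, and $\rho$ is small in terms of these.

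Let $k_i=2^ir_A$ and $t_i=k_i-r_A$. Call the $k_i$ rounds $t_i<s\le t_{i+1}$ *generation $i$*. Lemma 2 with $\nu=1/(2k_i)$ and Lemma 9(i) give
$$\|R_{s-1}\|_F+|\theta_s|\lesssim\rho^i\qquad\text{for $s$ in generation $i$.} \tag{11}$$
We prove by induction that
$$\sigma_{k_i}(R_{t_i})\gtrsim\rho^i. \tag{12}$$
This suffices, because $R_t-R_{t_j}$ has rank less than $k_j$, so $\|R_t\|\ge\sigma_{k_j}(R_{t_j})$.

The case $i=0$ is clear. Assume (12) for all $i\le l$. Then $\operatorname{range}R_{t_i}=V_{t_i}$, and this space has dimension $k_i$.

*Claim.* The Gram matrix of the matrices $\rho^{-i}R_{s-1}$, for $s$ in generation $i\le l$, has smallest eigenvalue $\gtrsim1$.

Suppose not. Then there is a sequence of instances along which both $\rho$ and this eigenvalue tend to zero. Embed $V_{t_{l+1}}$ isometrically in $\mathbb R^{k_{l+1}}$ so that $V_{t_i}$ becomes the coordinate subspace $\mathbb R^{k_i}$ for $i\le l$. Pass to a subsequence on which $x_s\to\bar x_s$ and $\rho^{-i}\theta_s\to\bar\theta_s$. By (11),
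$$\rho^{-i}R_{s-1}\to Q_s:=\sum_{u=s}^{t_{i+1}}\bar\theta_u\bar x_u\bar x_u^\top .$$

By (12), $S_i:=Q_{t_i+1}$ has range $\mathbb R^{k_i}$. It is a sum of $k_i$ rank-one terms. So the $\bar x_s$ of generation $i$ form a basis of $\mathbb R^{k_i}$, and every $\bar\theta_s$ is nonzero. The eigenvector equation gives $R_sx_s=-\mathcal E(R_{s-1})x_s=O(\rho^{i+1})$. Hence
$$\sum_{u=s+1}^{t_{i+1}}\bar\theta_u\langle\bar x_u,\bar x_s\rangle\,\bar x_u=0 .$$
By linear independence, the basis is orthonormal. It therefore consists of eigenvectors of $S_i$.

Let $i\ge1$, and let $P$ project onto the orthogonal complement of $\mathbb R^{k_{i-1}}$. Then $PR_{t_i}=-\sum_s\theta_sPx_sx_s^\top$, summed over generation $i-1$. These $x_s$ are asymptotically orthonormal, so $|\theta_s|\|Px_s\|\lesssim\rho^i$. Also $Px_s\to0$. Thus $PR_{t_i}P=o(\rho^i)$, and on $\mathbb R^{k_i}$,
$$S_i=\begin{pmatrix}*&D\\D^\top&0\end{pmatrix}$$
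with square blocks. Since $S_i$ is invertible there, so is $D$. Consequently no $\bar x_s$ of generation $i$ lies in $\mathbb R^{k_{i-1}}$.

By assumption the $Q_s$ satisfy a nontrivial linear relation. Let $i$ be the latest generation in it. The terms from that generation add up to a nonzero matrix $\sum_sa_s\bar x_s\bar x_s^\top$, whose range contains some $\bar x_s$ of generation $i$. The other terms have range in $\mathbb R^{k_{i-1}}$, or are absent if $i=0$. This contradiction proves the claim.

All linear combinations of these matrices have bounded rank. So the claim and Lemma 8(i) give $h_s\gtrsim\rho^l$ in generation $l$, with $h_s$ as in Lemma 12. That lemma gives $|\theta_s|d_s\gtrsim\rho^{l+1}$, and then (11) gives $|\theta_s|d_s^2\gtrsim\rho^{l+2}$. By Lemma 11, $R_{t_{l+1}}$ has rank $k_{l+1}$ and
$$\operatorname{pdet}R_{t_{l+1}}\gtrsim\rho^{lk_l+(l+2)k_l}=\rho^{(l+1)k_{l+1}} .$$
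Each singular value is $\lesssim\rho^{l+1}$ by (11), so (12) holds for $l+1$. ∎

### A.7. Proof of Corollary 7

At the start of a cycle the error has rank at most $2r$. Apply Lemma 2 with $k=2r$ and $\nu=1$, together with Lemma 8(i). For suitable constants, $4r$ rounds reduce the Frobenius error by a factor of four. Since $\operatorname{rank}A\le r$, truncation moves the estimate by at most its distance to $A$. It therefore at most doubles the error. ∎

## B. Useful lemmas

**Lemma 8.** There are absolute constants $C_0\ge1$ and $c_1>0$ such that, with probability at least $1-Ce^{-cm}$:

(i) $\delta_k\le C_0\sqrt{k/\alpha}\le1/8$ for all $k\le c_1\alpha$;

(ii) if $n\le m^2/8$, then $\|\mathcal M^*(z)\|\ge\|z\|/(4\sqrt\alpha)$ for all $z\in\mathbb R^n$.

*Proof.* For $\delta\le1$, we have $\delta_k\le\delta$ with probability at least $1-q$ whenever $n\ge C\delta^{-2}(km+\ln(2/q))$ [13, Lemma 2.2]. Take $q=e^{-km}$ and sum over $k$ to get (i).

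An $N\times n$ standard Gaussian matrix has smallest singular value at least $\sqrt N-\sqrt n-s$ with probability at least $1-2e^{-s^2/2}$ [19, Corollary 5.35]. Taking $N=m(m+1)/2$ and $s=m/10$ gives $\|\mathcal M^*(z)\|_F\ge m\|z\|/(4\sqrt n)$. Divide by $\sqrt m$ to get (ii). ∎

**Lemma 9.** Suppose $\delta_1\le1/8$.

(i) If round $s$ is $\frac18$-accurate, or if $\theta_s=x_s^\top G_{s-1}x_s$, then $e_s^2\le e_{s-1}^2-\theta_s^2/2$.

(ii) Suppose both conclusions of Lemma 8 hold and $c_1\alpha\ge1$. Every $\frac18$-accurate round satisfies $e_s\le(1-\frac1{256\alpha})e_{s-1}$. If rounds $T+1,\dots,t$ are all $\frac18$-accurate, then $\|R_t-R_T\|_F\le Ce_T$.

*Proof.* (i) We have
$$e_{s-1}^2-e_s^2=2\theta_sx_s^\top G_{s-1}x_s-\theta_s^2\|\mathcal M(x_sx_s^\top)\|^2\ge(\tfrac74-\tfrac98)\theta_s^2 .$$

(ii) Lemma 8(ii) gives $|\theta_s|\ge e_{s-1}/(8\sqrt\alpha)$. By (i),
$$e_{s-1}-e_s\ge\frac{\theta_s^2}{4e_{s-1}}\ge\frac{|\theta_s|}{32\sqrt\alpha}\ge\frac{e_{s-1}}{256\alpha}.$$
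So $D=R_T-R_t$ satisfies $\|D\|_*\le32\sqrt\alpha\,e_T$ and $\|\mathcal M(D)\|\le2e_T$.

Split the spectral decomposition of $D$, ordered by decreasing modulus, into blocks $D_0,D_1,\dots$ of rank $k=\lfloor c_1\alpha\rfloor$. Then $\sum_{i\ge1}\|D_i\|_F\le\|D\|_*/\sqrt k\le Ce_T$. By Lemma 8(i), $\|D_0\|_F\le2\|\mathcal M(D)\|+4\sum_{i\ge1}\|D_i\|_F\le Ce_T$. ∎

**Lemma 10.** For $\tau>0$, let $\Phi(B)=\sum_i\min\{1,\sigma_i(B)/\tau\}$. Then $\Phi$ is subadditive. If $B$ is symmetric, $\|x\|=1$ and $|\theta|\ge\tau$, then
$$\Phi(B-\theta xx^\top)\le\Phi(B)-1+4\|Bx-\theta x\|/\tau .$$

*Proof.* By the Eckart–Young–Mirsky theorem, $\Phi(B)=\min_{B'}\{\operatorname{rank}B'+\|B-B'\|_*/\tau\}$. This is subadditive.

Put $P=I-xx^\top$ and $w=Bx-\theta x$. Then $B=\theta xx^\top+PBP+W$, where $W=wx^\top+x(Pw)^\top$ satisfies $\Phi(W)\le2\|w\|/\tau$. Also $\Phi(\theta xx^\top+PBP)=1+\Phi(PBP)$. Hence
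$$\Phi(B-\theta xx^\top)\le\Phi(PBP)+\Phi(W)\le\Phi(B)-1+2\Phi(W).\qquad∎$$

**Lemma 11.** If $\operatorname{range}R_{t-1}=V_{t-1}$ and $\theta_td_t\ne0$, then $\operatorname{range}R_t=V_t$, the rank increases by one, and
$$\operatorname{pdet}R_t=|\theta_t|\,d_t^2\,\operatorname{pdet}R_{t-1}.$$

*Proof.* Extend an orthonormal basis of $V_{t-1}$ to one of $V_t$, so that $x_t=(a,d_t)$. On $V_t$,
$$R_t=\begin{pmatrix}I&a\\0&d_t\end{pmatrix}\begin{pmatrix}R_{t-1}&0\\0&-\theta_t\end{pmatrix}\begin{pmatrix}I&a\\0&d_t\end{pmatrix}^{\!\top}.$$
Take determinants. ∎

For Algorithm 1, define $v_t=\Pi_tz_{t-1}\cdot e_{t-1}^2/\|\Pi_tz_{t-1}\|^2$, with $v_t=0$ if $z_{t-1}=0$. Thus $x_t$ is a leading eigenvector of $\mathcal M^*(v_t)$, and $v_t=z_{t-1}$ when $p=0$.

**Lemma 12.** Fix $A$, and let $h_t=\operatorname{dist}(v_t,\operatorname{span}(v_1,\dots,v_{t-1}))$. There is an absolute constant $c_2\in(0,1/4)$ such that, with probability at least $1-Ce^{-cm}$,
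$$\|\mathcal M^*(v_t)\|\,d_t\ge c\,h_t/\sqrt\alpha\qquad\text{whenever }r_A+t\le c_2m .$$

*Proof.* The run can be generated by the adaptive linear queries $\mathcal M(A)$, $\mathcal M^*(v_1)$, $\mathcal M(x_1x_1^\top)$, $\mathcal M^*(v_2)$, and so on, since $\theta_s=\langle z_{s-1},\mathcal M(x_sx_s^\top)\rangle$. Condition on the projections and on all answers before $\mathcal M^*(v_t)$. Let
$$Z=\operatorname{span}(v_s:s<t),\qquad S=\operatorname{span}(A,\ x_sx_s^\top:s<t).$$
Orthogonal components of an isotropic Gaussian vector are independent. By induction on the queries, the block $P_{Z^\perp}\mathcal MP_{S^\perp}$ is conditionally still centered isotropic Gaussian with variance $1/n$, and the rest of $\mathcal M$ is determined.

Write $V=V_{t-1}$, $k=\dim V$ and $G=\mathcal M^*(v_t)$, and assume $h_t>0$. Matrices in $S$ have range in $V$. So, in orthonormal bases, the block $P_{V^\perp}G|_V$ equals $h_tY/\sqrt{2n}$, where $Y$ is an $(m-k)\times k$ standard Gaussian matrix plus a fixed shift.

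For a fixed unit vector $a$,
$$\big(a^\top(Y^\top Y)^{-1}a\big)^{-1}=\operatorname{dist}\big(Ya,\ Y(a^\perp)\big)^2 .$$
Given $Y$ on $a^\perp$, this is a noncentral $\chi^2$ variable with $m-2k+1\ge m/2$ degrees of freedom. It exceeds $m/4$ with probability at least $1-e^{-cm}$, whatever the shift. For small $c_2$, a union bound over a $1/4$-net of size $9^k$ gives $\|(Y^\top Y)^{-1}\|\le8/m$. The smallest singular value $\sigma$ of the block is then at least $h_t/(4\sqrt\alpha)$.

Projecting $Gx_t=\pm\|G\|x_t$ onto $V^\perp$ gives $\sigma(1-d_t)\le2\|G\|d_t$. Since $\sigma\le\|G\|$, it follows that $\sigma\le3\|G\|d_t$. A union bound over $t$ completes the proof. ∎

**Lemma 13.** Under the hypotheses of Theorem 4, with probability at least $1-Ce^{-cm}$:

(i) every round $t\le e^m$ is $\gamma_t$-accurate and satisfies $\|\mathcal M^*(v_t)\|\le2|\theta_t|$;

(ii) $e_t\to0$ and $\sum_{t>e^m}|\theta_t|\le2^{-m^3}e_0$;

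(iii) $h_t\ge\sqrt p\,e_{t-1}/4$ for all $t\le m$.

*Proof.* Condition on an $\mathcal M$ satisfying Lemma 8 and on the past. Rounds with $z_{t-1}=0$ are trivial. Otherwise, rotation invariance gives
$$v_t=z_{t-1}+\zeta\,e_{t-1}u,$$
where $u$ is uniform on the unit sphere of $z_{t-1}^\perp$ and $\zeta^2$ is a ratio $\chi^2_{pn}/\chi^2_{(1-p)n}$ of independent variables.

(i) Fix a small absolute constant $\zeta_0$. For $p\le c$, we have $\zeta\le\zeta_0$ with probability at least $1-2e^{-cn}$. Spherical concentration for $\langle u,\mathcal M(xx^\top)\rangle$, with $x$ in a $1/4$-net, gives $\|\mathcal M^*(u)\|\le C/\sqrt\alpha$ with probability at least $1-e^{-3m}$. Call the round *good* if both bounds hold. Since $n\ge Cm$, this has conditional probability at least $1-e^{-2m}$.

We also have
$$\|G_{t-1}\|\ge c\,e_{t-1}/\sqrt{\min\{\alpha,r_A+t\}} .$$
For $r_A+t\le c_1\alpha$ this follows from $e_{t-1}^2\le\|G_{t-1}\|\|R_{t-1}\|_*$ and Lemma 8(i). Otherwise it follows from Lemma 8(ii).

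For small $\zeta_0$, a good round therefore has $w:=\|\mathcal M^*(v_t)-G_{t-1}\|\le\gamma_t\|G_{t-1}\|/4$. Then $|\theta_t|\ge\|G_{t-1}\|-2w$. Also $\|G_{t-1}x_t-\theta_tx_t\|\le w$, because the Rayleigh quotient minimizes this norm. So a good round has both properties in (i). A union bound covers all $t\le e^m$.

(ii) At least half of the first $t$ rounds are good, except with probability at most $2^te^{-mt}$. These probabilities sum to at most $Ce^{-m}$. Outside the exceptional event, Lemma 9 gives $e_t\le e^{-t/(512\alpha)}e_0$ and $|\theta_{t+1}|\le2e_t$ for all $t$. Summing proves (ii), since $\alpha\le m$ and $m$ is large.

(iii) Since $pn\ge m$, we have $\zeta\ge\sqrt p/2$ with probability at least $1-2e^{-cm}$. For $t\le m$, the distance from $u$ to $\operatorname{span}(z_{t-1},v_1,\dots,v_{t-1})$ is at least $1/2$ with probability at least $1-2e^{-cn}$. Together these give $h_t\ge\sqrt p\,e_{t-1}/4$, and a union bound over $t\le m$ finishes the proof. ∎
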